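\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\drm}{\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A short proof of the stabilizability of linearized neural fields from thick subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

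\begin{abstract}
A neural field can often be stimulated only on part of its domain. Bombach and Ragni showed that the linearized Amari equation is open-loop stabilizable in $L^p(\RR^d)$, $1<p<\infty$, from every thick set, provided that the kernel is a Schwartz function and the coupling is not too strong. We give a short, self-contained proof. The control is a single spatial profile multiplied by a decaying exponential, and the trajectory is written down in closed form. No multiplier theorem or observability estimate is needed. For a positive decay rate, the argument applies to every integrable kernel and every coupling strength. In $L^2$ it also gives an explicit stabilizing feedback.
\end{abstract}

\section{Introduction}
Amari's equation \cite{amari} models the activity $a(t;x)$ of a population of neurons spread over $\RR^d$. With an input $u$ confined to a set $E\subseteq\RR^d$, it reads
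\begin{equation}\label{eq:amari}
 (\partial_t+\alpha)a-\mu\,k*f(a)=\1_Eu,\quad a(0)=a_0\,.
\end{equation}
Here $\alpha>0$ is the decay rate, $\mu>0$ the coupling constant, $k$ the interaction kernel and $f$ the transfer function. If $f(0)=0$ and $f'(0)=1$, the linearization at the rest state is
\begin{equation}\label{eq:lin}
 \partial_ta-Ba=\1_Eu,\quad a(0)=a_0\in L^p(\RR^d)\,,
\end{equation}
with $B=-\alpha\id+\mu K$ and $Ka=k*a$. Throughout, $1<p<\infty$ and $k\in L^1(\RR^d)$.

Control and stabilization of neural fields are studied, for example, in \cite{tamekue,brivadis}. Motivated by constraints on actuator placement, Bombach and Ragni \cite{BR} considered thick sets $E$, which fill a fixed proportion of every cube of some given size. Their main result \cite[Theorem III.5]{BR} is that \eqref{eq:lin} is open-loop stabilizable if $E$ is thick, $k$ is a Schwartz function and
\begin{equation}\label{eq:weak}
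 2\alpha-\mu\kappa^*>0,\quad\text{where }\kappa^*=\sup_{\xi\in\RR^d}\re\hat k(\xi)\,.
\end{equation}
They leave the case of stronger coupling open. Earlier, Huang, Wang and Wang \cite{HWW} had characterized stabilizability of fractional heat equations in $L^2$ by thickness. Alphonse and Martin \cite[Theorem 2.1]{AM} treated real radial Fourier multipliers in $L^2$ with a Lyapunov function. For an unstable field with such a symbol, their sufficient condition is again \eqref{eq:weak}.

The proof in \cite{BR} has three ingredients. The first is the Logvinenko--Sereda theorem, which gives a range condition by duality. The second is the Mikhlin--H\"ormander multiplier theorem. Together with estimates on the derivatives of the symbol, it bounds both the growth of $\euler^{tB}$ and its decay at high frequencies. The third is a criterion of Egidi, Gallaun, Seifert and Tautenhahn \cite[Corollary 3.4]{EGST}; see also \cite{LWXY}. This criterion in turn rests on a weak observability estimate, a duality theorem, and a concatenation of controls over infinitely many time intervals.

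In this note we keep the first ingredient and replace the other two by a formula. For the input $u(t)=\euler^{-\alpha t}v$, the solution of \eqref{eq:lin} is
\begin{equation}\label{eq:formula}
\begin{split}
 a(t)&=\euler^{-\alpha t}\Big(a_0+\int_0^t\euler^{s\mu K}h\,\drm s\Big)\,,\\
 h&=\mu Ka_0+\1_Ev\,.
\end{split}
\end{equation}
Thickness lets us choose $v$ so that $h$ has no low frequencies. On such functions $K$ is as small as we please, so $a(t)$ decays. Neither \eqref{eq:weak} nor the smoothness of $k$ plays a role. We need only the qualitative form of the Logvinenko--Sereda theorem, and we prove it here, so that the whole argument rests on textbook analysis.

The choice of $v$ is an $L^p$ version of Beurling's balayage \cite{beurling,shapiro}, which replaces a measure by one carried by a given set without changing its Fourier transform on a given compact set. It corresponds to the range condition in \cite{BR,EGST}. Our contribution is the observation that, by \eqref{eq:formula}, a single balayage of $\mu Ka_0$ is enough for all times.

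Section \ref{sec:prelim} contains the notation and the uncertainty principle. Section \ref{sec:linear} proves the main theorem and constructs the feedback for $p=2$. Section \ref{sec:nonlinear} records the consequence for weak nonlinearities, and Section \ref{sec:discussion} compares the two approaches.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review of notation}
All sets are Lebesgue measurable, and $|A|$ is the measure of $A$. Functions may be complex-valued. We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\RR^d)$, and integrals without a domain are over $\RR^d$. Young's inequality is used in the form $\|k*a\|_p\le\|k\|_1\|a\|_p$.

Let $\Pi_L=[-L/2,L/2]^d$ and $\hat g(\xi)=\int\euler^{-\ii x\cdot\xi}g(x)\,\drm x$. With $\cS$ the Schwartz space on $\RR^d$, put
\[
 \cS_\lambda=\{g\in\cS:\supp\hat g\subseteq\Pi_\lambda\},\quad\lambda>0\,.
\]
Each $\cS_\lambda$ is invariant under translations and under $x\mapsto-x$. Since $C_c^\infty$ is dense in $\cS$ and the Fourier transform is a homeomorphism of $\cS$, the union of the $\cS_\lambda$ is dense in $\cS$, and hence in $L^1$.

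\subsection{A result from harmonic analysis}
\begin{definition}\label{def:thick}
A set $E\subseteq\RR^d$ is \emph{thick} if there are $L,\rho>0$ with $|E\cap(\Pi_L+x)|\ge\rho L^d$ for every $x\in\RR^d$.
\end{definition}

The next lemma is due to Panejah \cite{panejah} and Logvinenko and Sereda \cite{LS}; Kovrijkine \cite{kov} found the sharp form of the constant. Since any constant will do here, we argue by compactness, in the spirit of Beurling's limits of translates \cite{beurling} and of Jaye and Mitkovski \cite[Remark 2.6]{JM}. We use two standard facts. A locally bounded sequence of entire functions on $\CC^d$ has a locally uniformly convergent subsequence (Montel's theorem). The zeros of a real-analytic function on $\RR^d$ form a null set, unless the function vanishes identically.

\begin{lemma}\label{lem:LS}
Let $E$ be thick and $\lambda>0$. There is $C>0$ such that
\[
 \|g\|_q\le C\|\1_Eg\|_q\quad\text{for all }g\in\cS_\lambda,\ q\in[1,\infty]\,.
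\]
\end{lemma}
\begin{proof}
Let $w(y)=c(1+|y|^2)^{-d}$, with $c$ chosen so that $\int w=1/2$. We claim that for some $n\in\NN$,
\begin{equation}\label{eq:local}
 |g(0)|\le n\int_A|g|+\int w|g|
\end{equation}
for all $g\in\cS_\lambda$ and all $A\subseteq\Pi_L$ with $|A|\ge\rho L^d$. Applied to $g(x+\cdot)$ and $A=(E-x)\cap\Pi_L$, this gives
\[
 |g|\le n\,\1_{\Pi_L}*|\1_Eg|+w*|g|
\]
at every $x$. Young's inequality then yields $\|g\|_q\le nL^d\|\1_Eg\|_q+\frac12\|g\|_q$, which is the lemma.

If the claim fails, then for every $n$ there are admissible $g_n$ and $A_n$ with
\[
 g_n(0)=1,\quad\int_{A_n}|g_n|<\frac1n,\quad\int w|g_n|<1\,.
\]
Fix $\psi\in\cS$ with $\hat\psi\in C_c^\infty$ and $\hat\psi=1$ on $\Pi_\lambda$. Fourier inversion extends $\psi$ to an entire function, and integration by parts gives
\[
 \psi(z-y)=\frac{w(y)}{c(2\pi)^d}\int\euler^{-\ii y\cdot\xi}(1-\Delta_\xi)^d\big[\euler^{\ii z\cdot\xi}\hat\psi(\xi)\big]\,\drm\xi
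\]
for $z\in\CC^d$ and $y\in\RR^d$. Thus $|\psi(z-y)|\le c_rw(y)$ for $|z|\le r$, with $c_r$ independent of $y$ and $z$. Hence $g_n=\psi*g_n$ extends to an entire function with $|g_n(z)|\le c_r$ for $|z|\le r$.

By Montel's theorem, a subsequence converges locally uniformly to an entire function $G$ with $G(0)=1$. Along this subsequence, $\int_{A_n}|G|\to0$. But the real zeros of $G$ form a null set, so for some $\delta>0$ the set $\{x\in\Pi_L:|G(x)|<\delta\}$ has measure at most $\rho L^d/2$. Therefore $\int_{A_n}|G|\ge\delta\rho L^d/2$ for all $n$, a contradiction.
\end{proof}

\section{Stabilizability of the linear equation}\label{sec:linear}
We use the same notions of stabilizability as \cite{BR}.

\begin{definition}\label{def:open}
The system \eqref{eq:lin} is (cost-uniformly) \emph{open-loop stabilizable} if there are constants $m,M\ge1$ and $\omega<0$ with the following property. Each $a_0\in L^p$ admits an input $u$ such that $u$ and the resulting solution $a$ obey
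\begin{align*}
 \|u\|_{L^p((0,\infty);L^p)}&\le m\|a_0\|_p\,,\\
 \|a(t)\|_p&\le M\euler^{\omega t}\|a_0\|_p\quad(t\ge0)\,.
\end{align*}
\end{definition}

\begin{definition}\label{def:closed}
The system \eqref{eq:lin} is \emph{closed-loop stabilizable} if there are a bounded linear operator $F$ on $L^p$ and constants $M\ge1$, $\omega<0$ with $\|\euler^{t(B+\1_EF)}\|\le M\euler^{\omega t}$ for $t\ge0$.
\end{definition}

The following theorem contains \cite[Theorem III.5]{BR}.

\begin{theorem}\label{thm:main}
Let $E$ be thick, $1<p<\infty$, $k\in L^1(\RR^d)$ and $\alpha,\mu>0$. Then \eqref{eq:lin} is open-loop stabilizable. Every rate $\omega\in(-\alpha,0)$ can be achieved with inputs of the form $u(t)=\euler^{-\alpha t}v$, $v\in L^p$.
\end{theorem}
\begin{proof}
Let $\varepsilon=\alpha+\omega>0$. Choose $\lambda>0$ and $k_0\in\cS_\lambda$ with $\mu\|k-k_0\|_1\le\varepsilon$, and let $K_0$ be convolution with $k_0$. Let $C$ be the constant of Lemma \ref{lem:LS}, and let $1/p+1/q=1$. Given $a_0\in L^p$, put $b=\mu Ka_0$.

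\paragraph{The control}
By Lemma \ref{lem:LS} and H\"older's inequality,
\[
 \1_Eg\mapsto-\int bg\quad(g\in\cS_\lambda)
\]
is a well-defined linear functional of norm at most $C\|b\|_p$ on a subspace of $L^q$. By the Hahn--Banach theorem, it is given by integration against some $v\in L^p$ with $\|v\|_p\le C\|b\|_p$. Thus $h=b+\1_Ev$ satisfies $\int hg=0$ for all $g\in\cS_\lambda$. Taking $g=k_0(x-\cdot)$ gives $K_0h=0$. Since $K$ and $K_0$ commute,
\begin{equation}\label{eq:slow}
 \|\euler^{s\mu K}h\|_p=\|\euler^{s\mu(K-K_0)}h\|_p\le\euler^{\varepsilon s}\|h\|_p\quad(s\ge0)\,.
\end{equation}
We set $u(t)=\euler^{-\alpha t}v$. Its norm in $L^p((0,\infty);L^p)$ is
\[
 (\alpha p)^{-1/p}\|v\|_p\le(\alpha p)^{-1/p}C\mu\|k\|_1\|a_0\|_p\,.
\]

\paragraph{The trajectory}
Define $a$ by \eqref{eq:formula}. Then $a(0)=a_0$ and
\begin{align*}
 (\partial_t+\alpha)a(t)&=\euler^{-\alpha t}\euler^{t\mu K}h\,,\\
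 \mu Ka(t)&=\euler^{-\alpha t}\big(b+\euler^{t\mu K}h-h\big)\,.
\end{align*}
The difference is $\euler^{-\alpha t}(h-b)=\1_Eu(t)$, so $a$ is the solution of \eqref{eq:lin}. By \eqref{eq:slow} and $\|h\|_p\le(1+C)\mu\|k\|_1\|a_0\|_p$,
\[
 \|a(t)\|_p\le\euler^{-\alpha t}\Big(\|a_0\|_p+\frac{\euler^{\varepsilon t}}{\varepsilon}\|h\|_p\Big)\le M\euler^{\omega t}\|a_0\|_p
\]
with $M=1+(1+C)\mu\|k\|_1/\varepsilon$.
\end{proof}

If $k$ and $a_0$ are real, then $\re u$ is a real control with trajectory $\re a$, and the same bounds hold.

For $p=2$, a feedback is obtained in \cite[Proposition III.6]{BR} from Riccati theory. We can instead write one down, because the profile $v$ above may be chosen linearly in $a_0$. The construction is an instance of the classical method of splitting off a stable invariant subspace \cite{triggiani}; compare also \cite{HWW,KWY}.

\begin{proposition}\label{prop:closed}
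Let $E$ be thick, $p=2$, $k\in L^1(\RR^d)$ and $\alpha,\mu>0$. Then \eqref{eq:lin} is closed-loop stabilizable with any rate $\omega\in(-\alpha,0)$.
\end{proposition}
\begin{proof}
Keep $\varepsilon,\lambda,K_0,C$ from the preceding proof. Let $P$ be the Fourier multiplier with symbol $\1_{\Pi_\lambda}$, which is the orthogonal projection onto the closure of $\cS_\lambda$. By Lemma \ref{lem:LS}, the self-adjoint operator $\Gamma=P\1_E$ on $\ran P$ satisfies $\langle\Gamma g,g\rangle=\|\1_Eg\|_2^2\ge C^{-2}\|g\|_2^2$, so it has a bounded inverse. Set
\[
 F=-\mu\Gamma^{-1}PK,\quad T=\mu K+\1_EF\,.
\]
Then $PT=0$, so $T$ maps into $\ker P$. For $h\in\ker P$ we have $Fh=0$ and $K_0h=0$, hence $\|Th\|_2\le\varepsilon\|h\|_2$. It follows that $\|T^n\|\le\varepsilon^{n-1}\|T\|$ for $n\ge1$. Summing the exponential series gives
\[
 \|\euler^{t(B+\1_EF)}\|=\euler^{-\alpha t}\|\euler^{tT}\|\le(1+\|T\|/\varepsilon)\euler^{\omega t}\,.\qedhere
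\]
\end{proof}

\section{Stabilizability of the nonlinear equation}\label{sec:nonlinear}
The perturbation result \cite[Corollary IV.1]{BR} now holds without \eqref{eq:weak}. Assume the hypotheses of Proposition \ref{prop:closed}, and let $F,M,\omega$ be the feedback and constants obtained there. Let $k$ be real, so that $K$, $P$ and therefore $F$ preserve real functions.

\begin{corollary}
Let $f(0)=0$, and let $\theta\mapsto f(\theta)-\theta$ be Lipschitz on $\RR$ with a constant $\Lambda$ so small that $\gamma=\omega+M\mu\|k\|_1\Lambda<0$. Then for every real $a_0\in L^2$, the solution of \eqref{eq:amari} with $u=Fa$ satisfies $\|a(t)\|_2\le M\euler^{\gamma t}\|a_0\|_2$ for $t\ge0$.
\end{corollary}
\begin{proof}
The equation is $\partial_ta=(B+\1_EF)a+\cN(a)$ with $\cN(a)=\mu K(f(a)-a)$. The map $\cN$ vanishes at $0$ and is Lipschitz on real $L^2$ with constant $\ell=\mu\|k\|_1\Lambda$, so there is a unique global solution. By Duhamel's formula, $y(t)=\euler^{-\omega t}\|a(t)\|_2$ satisfies $y(t)\le M\|a_0\|_2+M\ell\int_0^ty(s)\,\drm s$. Gr\"onwall's inequality gives the claim.
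\end{proof}

\section{Discussion}\label{sec:discussion}
The threshold \eqref{eq:weak} comes from the method of \cite{BR} and not from the equation. The criterion of \cite{EGST} requires the decay rate of the high frequencies, here almost $\alpha$, to exceed the growth bound $\mu\kappa^*-\alpha$ of the full semigroup. In \eqref{eq:formula} the semigroup acts only on $h$, which has no low frequencies, so the growth bound never enters.

The one ingredient that we kept is itself a consequence of the theorem, even under \eqref{eq:weak}. Indeed, take $\alpha=\mu=1$ and $k\in\cS$ with $0\le\hat k\le1$ and $\hat k=1$ on $\Pi_\lambda$. For $g\in\cS_\lambda$ we have $\int(Ba)g=0$, hence $\partial_t\int ag=\int u\1_Eg$. Integrating over $(0,\tau)$ with a stabilizing control gives
\[
 \Big|\int a_0g\Big|\le\big(M\euler^{\omega\tau}\|g\|_q+m\tau^{1/q}\|\1_Eg\|_q\big)\|a_0\|_p\,.
\]
For large $\tau$ this yields the inequality of Lemma \ref{lem:LS} for the exponent $q$ conjugate to $p$.

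Our compactness argument gives no value for $C$. Since $m$ and $M$ depend explicitly on $C$, inserting the constant of \cite{kov} gives quantitative bounds on the control cost. We have not addressed approximate controllability, delays, or nonlinearities far from the identity.

\begin{thebibliography}{99}

\bibitem{amari}
S.~Amari, ``Dynamics of pattern formation in lateral-inhibition type neural fields,'' \emph{Biol. Cybern.}, vol.~27, no.~2, pp. 77--87, 1977.

\bibitem{tamekue}
C.~Tamekue and S.~Ching, ``Control of neural field equations with step-function inputs,'' arXiv:2510.22022, 2025.

\bibitem{brivadis}
L.~Brivadis, A.~Chaillet, and J.~Auriol, ``Adaptive observer and control of spatiotemporal delayed neural fields,'' \emph{Systems Control Lett.}, vol. 186, 105777, 2024.

\bibitem{BR}
C.~Bombach and M.~Ragni, ``Stabilizability of neural fields from thick subsets,'' arXiv:2607.26883, 2026.

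\bibitem{HWW}
S.~Huang, G.~Wang, and M.~Wang, ``Characterizations of stabilizable sets for some parabolic equations in $\RR^n$,'' arXiv:2006.10446, 2020.

\bibitem{AM}
P.~Alphonse and J.~Martin, ``Stabilization and approximate null-controllability for a large class of diffusive equations from thick control supports,'' arXiv:2101.03772, 2021.

\bibitem{EGST}
M.~Egidi, D.~Gallaun, C.~Seifert, and M.~Tautenhahn, ``Sufficient criteria for stabilization properties in Banach spaces,'' \emph{Integral Equations Operator Theory}, vol.~96, no.~2, 13, 2024.

\bibitem{LWXY}
H.~Liu, G.~Wang, Y.~Xu, and H.~Yu, ``Characterizations of complete stabilizability,'' arXiv:2012.07253, 2020.

\bibitem{beurling}
A.~Beurling, ``Balayage of Fourier--Stieltjes transforms,'' in \emph{The Collected Works of Arne Beurling}, vol.~2. Birkh\"auser, 1989.

\bibitem{shapiro}
G.~S. Shapiro, ``Balayage in Fourier transforms: general results, perturbation, and balayage with sparse frequencies,'' \emph{Trans. Amer. Math. Soc.}, vol. 225, pp. 183--198, 1977.

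\bibitem{panejah}
B.~P. Panejah, ``Some theorems of Paley--Wiener type,'' \emph{Soviet Math. Dokl.}, vol.~2, pp. 533--536, 1961.

\bibitem{LS}
V.~N. Logvinenko and Ju.~F. Sereda, ``Equivalent norms in spaces of entire functions of exponential type,'' \emph{Teor. Funkts., Funkts. Anal. Prilozh.}, vol.~20, pp. 102--111, 1974.

\bibitem{kov}
O.~Kovrijkine, ``Some results related to the Logvinenko--Sereda theorem,'' \emph{Proc. Amer. Math. Soc.}, vol. 129, no.~10, pp. 3037--3047, 2001.

\bibitem{JM}
B.~Jaye and M.~Mitkovski, ``Quantitative uniqueness properties for $L^2$ functions with fast decaying, or sparsely supported, Fourier transform,'' arXiv:1808.02149, 2018.

\bibitem{triggiani}
R.~Triggiani, ``On the stabilizability problem in Banach space,'' \emph{J. Math. Anal. Appl.}, vol.~52, pp. 383--403, 1975.

\bibitem{KWY}
K.~Kunisch, G.~Wang, and H.~Yu, ``Frequency-domain criterion on the stabilizability for infinite-dimensional linear control systems,'' \emph{J. Math. Pures Appl.}, 2025.

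\end{thebibliography}
\end{document}
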